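# Faster Computation of the Threshold for Equivalence between ℓ¹ and ℓ⁰ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $T^*(A)$ be the number of arbitrary errors that ℓ¹ decoding corrects with an $m\times n$ encoding matrix $A$. For fixed $n$, the algorithm of Sharon, Wright and Ma finds this number in about $m^n$ operations. For every fixed $n\ge5$ and $\xi>0$, we give a randomized algorithm that confines $T^*(A)$ to two consecutive integers in $O(m^{(n-1)/2+\xi})$ operations, for every full-rank matrix. At the same cost it finds the exact value, with high probability, for Gaussian matrices and for randomly rescaled codes that correct a constant fraction of errors. For exact computation in the worst case, we lower the exponent from $n$ to $n-1+\frac1{n+1}+\xi$. Going below $(n-1)/2$ for the first task, or below $n-1$ for the last, would give an exponential speedup for satisfiability of general CNF formulas.**

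## I. Introduction

A message $x_0\in\mathbb R^n$ is encoded as $Ax_0\in\mathbb R^m$, some entries are corrupted, and the receiver minimizes $\|y-Ax\|_1$. Let $T^*(A)$ be the largest $T$ such that $x_0$ is the unique minimizer whenever at most $T$ entries are corrupted. The same number is the largest sparsity that basis pursuit always recovers from a matrix whose kernel is $\operatorname{span}(A)$. We consider two tasks:

1) *Exact computation:* find $T^*(A)$.
2) *Computation to within one:* find two consecutive integers, one of which is $T^*(A)$.

Sharon, Wright and Ma [1] solved the first task for rows in general position. Their main theorem shows that it suffices to inspect $\binom m{n-1}$ vectors of $\operatorname{span}(A)$. Each vector is formed and sorted, so the cost is of order $m^n\log m$ for fixed $n$.

The criterion behind their algorithm is the null space property [3], which also governs the breakdown point of ℓ¹ regression [4]. Computing its best constant is NP-hard when $n$ varies [5]. Convex relaxations [6], [7] give bounds that can be far from $T^*$. Integer programming [8] and branch and bound [9] are exact, but to our knowledge no worst-case exponent better than that of [1] has been proved. For the related problem of zonotope containment, see [10].

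Geometric approximation offers another route, but resolving a single error requires accuracy $\varepsilon\approx1/m$. At that accuracy and for $n\ge5$, optimal sparsification of the rows [13], [14] guarantees no reduction in their number. Dudley's theorem [11], [12] suggests testing $\varepsilon^{-(n-1)/2}$ directions. With a pass through the matrix for each, this would cost about $m^{(n+1)/2}$ operations.

*Contributions of this paper:* Our main result, Theorem 5, lowers the exponent to $(n-1)/2$. The entire computation then costs about the square root of the number of vectors inspected in [1]. The table lists our bounds, with factors $m^\xi$ omitted. None assumes general position.

| Task | Matrices | Operations |
|---|---|---|
| Within one | all | $m^{(n-1)/2}$ |
| Exact | Gaussian, or randomly rescaled with $T^*=\Omega(m)$ | $m^{(n-1)/2}$ |
| Exact | any matrix, randomly rescaled | $m^{3n/4+1}$ |
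| Exact | all | $m^{\lfloor n/2\rfloor+1}(T^*+1)^{\lceil n/2\rceil}$ |
| Exact, deterministic | $O(\log m)$-bit integer entries | $m^{n-1+1/(n+1)}$ |

Unless general CNF satisfiability has an exponential speedup, the first exponent is optimal and the last is within $1/(n+1)$ of optimal.

Hierarchies of Macbeath regions, which we use, are due to Arya, da Fonseca and Mount [12]. Such regions are counted by volume arguments in [15], [16]. Confining the sampling error to terms that change sign is an idea from zonotope approximation [13]. The main new step is a bound for the regions that cover the *minimizers of a convex function along parallel lines*. It lets us treat the sum of the $k$ largest entries without paying for an extra dimension.

*Organization of this paper:* §II introduces a real-valued version of $T^*$. §III gives the main algorithm, and §IV treats exact computation. §V gives the reduction from satisfiability. §VI states the limits of the results.

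## II. The equivalence threshold

### A. A real-valued threshold

Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$.

*Definition 1:* For $y\in\mathbb R^m$ and real $k\in[0,m]$, put
$$\|y\|_{(k)}=\max\Big\{\sum_i u_i|y_i| : u\in[0,1]^m,\ \sum_i u_i=k\Big\},\qquad F_k(y)=\|y\|_1-2\|y\|_{(k)}.$$
For $y\ne0$, let $\kappa(y)$ be the unique $k$ with $F_k(y)=0$. Let $\kappa(A)=\min_{x\neq0}\kappa(Ax)$.

Thus $k<\kappa(A)$ exactly when $F_k(Ax)>0$ for all $x\neq0$. For integer $k$ this is the null space property, which is equivalent to $T^*(A)\ge k$ [3], [5]. Hence
$$T^*(A)=\lceil\kappa(A)\rceil-1. \tag{1}$$

Define
$$H_k(y,t)=\sum_i\big(|y_i-t|+|y_i+t|\big)-2(m-k)t .$$
For $t\ge0$ this equals $2kt+2\sum_i(|y_i|-t)_+$, and $H_k(y,-t)\geq H_k(y,t)$. Linear programming duality therefore gives the familiar formula
$$2\|y\|_{(k)}=\min_{t\in\mathbb R}H_k(y,t). \tag{2}$$
For $k>0$ the minimum is attained at $t^*$, the $\lceil k\rceil$-th largest of the $|y_i|$. Since $\|y\|_1-\|y\|_{(k)}\le mt^*$,
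$$F_k(y)>0\quad\Rightarrow\quad \frac{\|y\|_1}{2m}<t^*\le\|y\|_1. \tag{3}$$

### B. Cost and normalization

We fix $n\ge5$ and $\xi>0$, and count arithmetic operations and comparisons. Constants may depend on $n$ and $\xi$. The notation $\tilde O$ also hides factors polylogarithmic in the input size, the inverse accuracy and the inverse failure probability.

The zonotope $Z=A^T[-1,1]^m$ has support function $\|Ax\|_1$, and a linear function can be maximized over it in $O(m)$ operations. With $O(n^2\log n)$ such maximizations, the barycentric spanner algorithm [17] finds $z_1,\dots,z_n\in Z$ such that $Z\subset\sum_j[-2z_j,2z_j]$. Using $z_j\cdot x$ as coordinates leaves $\operatorname{span}(A)$ unchanged and gives
$$\|x\|_\infty\le\|Ax\|_1\le2\|x\|_1. \tag{4}$$

Every nonzero $x$ is a multiple of a point in one of the $n$ *charts* $X_i=\{x:x_i=\|x\|_\infty=1\}$. We identify each chart with $[-1,1]^{n-1}$.

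## III. Algorithm for locating the threshold

On a chart, $H_k(Ax,t)$ is a convex function of $n$ variables. By (2), we need its values only where it is minimal in $t$. We will cover those points by cells on which the function is nearly affine.

For a parallelotope $Q\subset\mathbb R^n$, let $2Q$ be its dilate about its center. Fix a direction and call it *vertical*.

*Definition 2:* A *model* on $Q$ is a function $G=\lambda+\sum_{j=1}^N|\ell_j|$, with $\lambda$ and the $\ell_j$ affine. Its *size* is $N$ and its *weight* is $\sum_j\max_{2Q}|\ell_j|$. A *valley point* is a point of $Q$ that minimizes $G$ on its vertical line. For $p\in2Q$, put
$$\operatorname{gap}(p)=G(p)-\min\{G(p'):p'\in2Q\text{ on the vertical line through }p\}.$$

*Proposition 3:* Let $G$ be a model on $Q$ of size $N$ and weight at most $W$, and let $0<\delta\le1/4$. In $\tilde O(N+1)\,\delta^{-O(1)}$ operations one can compute parallelotopes $Q_1,\dots,Q_r$, with $2Q_i\subset2Q$, such that:

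(a) they cover every $p\in Q$ with $\operatorname{gap}(p)\le\delta W$;

(b) on $2Q_i$, the function $G$ equals a model on $Q_i$ of size at most $N$ and weight at most $2^{n-2}\delta W$;

(c) $r=O(\delta^{-(n-1)/2}\log(1/\delta))$;

(d) each vertical line meets $O(\log(1/\delta))$ of them.

*Proof:* After an affine change of variables and a rescaling, $Q=[-1,1]^n$ and $W=1$. Then $G-\lambda$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$. Let $e$ be a vertical unit vector. Define
$$M(p)=\{h:\ p\pm h\in2Q,\ \ G(p+h)+G(p-h)-2G(p)\le\delta\}.$$
This set is convex and symmetric, and it contains $\delta Q$ when $p\in\frac32Q$. The minimum in Definition 2 is a convex function of $p$, so
$$\operatorname{gap}(p+h)\le2\operatorname{gap}(p)+\delta\qquad(h\in M(p)). \tag{5}$$

We also have the usual comparison of nearby Macbeath regions:
$$p'-p\in\tfrac1{16}M(p)\quad\Rightarrow\quad\tfrac14M(p)\subset M(p')\subset4M(p). \tag{6}$$
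To see this, subtract a supporting affine function at $p$, so that $G\ge0=G(p)$. Then $G\le\delta/2$ on $p+\frac12M(p)$. Hence $p'-p\in\frac14M(p)$ implies $\frac14M(p)\subset M(p')$. Under the hypothesis of (6) we then have $p-p'\in\frac14M(p')$, and the two points can be exchanged.

*Construction.* Let $\theta=1/(2600n)$, and use the grid of mesh $1/\lceil1/(\theta\delta)\rceil$. For each grid point $p\in Q$, choose grid vectors $h_1,\dots,h_n\in M(p)$ with largest absolute determinant. Put $P(p)=\frac1n\sum_j[-h_j,h_j]$. By Cramer's rule, every grid vector in $M(p)$ lies in $nP(p)$. The convex hull of these vectors contains $\frac12M(p)$. Therefore
$$P(p)\subset M(p)\subset2nP(p). \tag{7}$$

Among the grid points of $Q$ with gap at most $3\delta$, greedily select a maximal family $p_1,\dots,p_r$ whose *cores* $p_i+\theta P(p_i)$ are disjoint. Output $Q_i=p_i+\frac1{16}P(p_i)$. A value of $G$ or of the gap costs $\tilde O(N+1)$, which gives the stated operation count. By (5) and (7), $2Q_i\subset2Q$, and each $Q_i$ lies in
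$$\Sigma=\{p\in\tfrac32Q:\operatorname{gap}(p)\le7\delta\}.$$

*Part (a).* Let $p^*\in Q$ have gap at most $\delta$. Its nearest grid point $p$ lies in $p^*+\theta M(p^*)$, and so has gap at most $3\delta$. By maximality, $p+\theta P(p)$ meets the core of some $p_i$ at a point $p'$. Three applications of (6) give
$$M(p^*)\subset4M(p)\subset16M(p')\subset64M(p_i).$$
Hence $p^*-p_i\in(64+16+1)\theta M(p_i)\subset\frac1{16}P(p_i)$.

*Part (b).* Absorb into the affine part every term that has no zero in $2Q_i$. For a remaining term put $\nu_j=\max_{h\in P(p_i)}|\nabla\ell_j\cdot h|$. Then $|\ell_j(p_i)|\le\nu_j/8$ and $\max_{2Q_i}|\ell_j|\le\nu_j/4$. At a vertex $h$ of $P(p_i)$ attaining $\nu_j$,
$$|\ell_j(p_i+h)|+|\ell_j(p_i-h)|-2|\ell_j(p_i)|=2(\nu_j-|\ell_j(p_i)|)\ge\nu_j .$$
At each of the $2^n$ vertices, the second differences of the terms are nonnegative and sum to at most $\delta$. So $\sum_j\nu_j\le2^n\delta$, which proves (b).

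*Part (c).* Write $|\cdot|$ for the volume of a set. By (6) and (7), the integral of $1/|M(p)|$ over each core is at least a positive constant. Therefore
$$r=O\Big(\int_\Sigma\frac{dp}{|M(p)|}\Big). \tag{8}$$

For $p\in\Sigma$, consider the approximate subdifferential
$$S(p)=\{q:\ G(p')\ge G(p)+q\cdot(p'-p)-\delta\ \text{ for all }p'\in2Q\}.$$
This is a convex body within distance $O(1)$ of $\nabla\lambda$. By [18, §23], its support function at $u$ is
$$\inf\Big\{\frac{G(p+au)-G(p)+\delta}{a}:\ a>0,\ p+au\in2Q\Big\}.$$

Suppose that the support function of $S(p)-S(p)$ at $u$ is less than $\delta$. Normalize temporarily to $G\ge0=G(p)$, which changes neither $S(p)-S(p)$ nor $M(p)$. There are then admissible $a,b>0$ with
$$\frac{G(p+au)+\delta}a+\frac{G(p-bu)+\delta}b<\delta .$$
This forces $a,b>1$, and convexity gives $u\in M(p)$. So $M(p)$ contains $\delta$ times the polar of $S(p)-S(p)$.

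We use two classical inequalities. Symmetric convex bodies satisfy $|K||K^\circ|\ge c_n>0$ (Mahler), and all convex bodies satisfy $|S-S|\le4^n|S|$ (Rogers and Shephard). They give $1/|M(p)|=O(\delta^{-n}|S(p)|)$. By (8),
$$r=O(\delta^{-n}|\mathcal S|),\qquad\mathcal S=\{(p,q):p\in\Sigma,\ q\in S(p)\}\subset\mathbb R^{2n}. \tag{9}$$

Take orthonormal coordinates with last axis $e$, and write $p=(x,t)$ and $q=(z,s)$. We apply Minty's substitution [19] to the horizontal coordinates only, replacing $z$ by $w=x+z$. This preserves volume, and $(w,s)$ ranges over a set of diameter $O(1)$.

Adding the defining inequalities for two members of $\mathcal S$ gives $(p-p')\cdot(q-q')\ge-2\delta$. If the two members share $(w,s)$, this reads $\|x-x'\|_2^2\le2\delta$. So for fixed $(w,s)$, the variable $x$ ranges over a set of volume $O(\delta^{(n-1)/2})$.

If the two members also share $x$, then $|G(p)-G(p')|\le7\delta$, because $p$ and $p'$ lie in $\Sigma$ on one vertical line. The defining inequalities now give $|s||t-t'|\le8\delta$. Integrating over $t$, $x$, $w$ and $s$ in that order,
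$$|\mathcal S|=O\Big(\delta^{(n-1)/2}\int\min\{1,\delta/|s|\}\,ds\Big)=O\big(\delta^{(n+1)/2}\log(1/\delta)\big),$$
since $s$ lies in an interval of bounded length. With (9) this proves (c).

*Part (d).* A vertical line meets $\Sigma$ in a segment $I$ of bounded length, if at all. Let $p\in I$ be at distance $\rho$ from the nearer end. The second difference of $G$ at $p$ with step $\rho e$ is at most $14\delta$. Hence $\max\{\delta,\rho/14\}\,e\in M(p)$.

Spacing points geometrically from the two ends, we obtain a set $Y\subset I$ of size $O(\log(1/\delta))$ that meets $p+\frac1{16}M(p)$ for every $p\in I$. If $Q_i$ contains $p\in I$, assign $Q_i$ to such a point $y\in Y$. By (6), each of $M(p_i)$ and $M(y)$ lies in 16 times the other. The core of $p_i$ therefore lies in $y+2M(y)$ and has volume $\Omega(|M(y)|)$. The cores are disjoint, so each $y$ receives $O(1)$ cells. ■

Used directly with $\delta\approx1/m$, Proposition 3 is too slow. We apply it recursively with a much larger $\delta$. Deeper cells are more numerous, but by (b) their models are lighter, so fewer sampled terms suffice to represent them.

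*Proposition 4:* Let $G$ be a model on $Q$ of size $N$ and weight at most $W$, and let $0<\varepsilon,\alpha\le1/2$. In $\tilde O(N+\varepsilon^{-(n-1)/2-\xi})$ operations one can build a tree with $\tilde O(\varepsilon^{-(n-1)/2})$ leaves. Each leaf is a parallelotope $R\subset2Q$ with an affine function $\lambda_R$. With probability at least $1-\alpha$:

(a) $|G-\lambda_R|\le\varepsilon W$ on every leaf $R$;

(b) for every vertical line, a search costing $\tilde O(\varepsilon^{-\xi})$ lists leaves that cover all valley points on that line.

*Proof:* We first describe how to *thin* a model on a cell $Q'$, of weight at most $W'$, with error $\sigma<W'$. Discard zero terms. Round each $\max_{2Q'}|\ell_j|$ up to a power of two $w_j$, and put $w=\sum_jw_j\le2W'$. Draw $s$ indices independently with probabilities $w_j/w$. Keep the affine part, and include the term $\frac w{sw_j}|\ell_j|$ for each draw.

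The result is unbiased and has weight at most $2W'$. Each sampled term lies in $[0,w/s]$ on $2Q'$. In the coordinates of the cell, the old and new sums are both $W'$-Lipschitz. Hoeffding's inequality on a grid of mesh $\sigma/(4W')$ shows that $s=\tilde O((W'/\sigma)^2)$ draws give error at most $\sigma$ throughout $2Q'$. The logarithmic factor is chosen to allow a union bound over the whole tree.

Let $J$ be a constant to be chosen below, and set
$$B=\lceil(4/\varepsilon)^{1/J}\rceil,\qquad W_j=2WB^{-j},\qquad\delta=\frac{2^{-n}}B,\qquad\sigma=\frac{2^{-n-1}W_J}{J+1}.$$
The root holds $Q$ and a thinning of $G$. At a node of depth $j<J$, apply Proposition 3 to its model with weight bound $W_j$. The resulting cells, with their models thinned, are the children. Their weights are at most $2\cdot2^{n-2}\delta W_j\le W_{j+1}$, so the construction can continue.

Suppose that all thinnings succeed. Doubled cells are nested, so every model differs from $G$ by at most $2^{-n-1}W_J$ on its doubled cell. At a leaf, let $\lambda_R$ be the affine part of the model. Then $|G-\lambda_R|\le2W_J\le\varepsilon W$, which proves (a).

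If a valley point of $G$ lies in a cell of depth $j<J$, its gap for the model of that cell is at most $2^{-n}W_J\le\delta W_j$. It therefore lies in a child. To search along a vertical line, descend into every child that meets the line. By Proposition 3(d), this visits $O(\log^JB)$ nodes, at a cost of $B^{O(1)}$ each.

By Proposition 3(c), there are $\tilde O(B^{j(n-1)/2})$ nodes at depth $j$. Each has a model of size $\tilde O(B^{2(J-j)})$. Since $n\ge5$,
$$B^{j(n-1)/2}\,B^{2(J-j)}\le B^{J(n-1)/2}=O(\varepsilon^{-(n-1)/2}).$$
The construction thus costs $\tilde O(N+\varepsilon^{-(n-1)/2}B^{O(1)})$. The exponents written $O(1)$ depend only on $n$, so a large constant $J$ makes these powers of $B$ at most $O(\varepsilon^{-\xi})$. ■

Algorithm 1 uses such trees in two ways. A tree for $\|Ax\|_1$ supplies the test points, and trees for $H_k$ evaluate them. The vertical direction is the $t$-axis. Let $\mathcal T=\{2^j/(2m):j=0,1,\dots\}\cap(0,2n]$.

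---

**Algorithm 1** Locating $\kappa(A)$

**Input:** $A$ satisfying (4), and $0<\Delta\le m$.

1. Set $\varepsilon\leftarrow\Delta/(400nm)$, $k_-\leftarrow0$ and $k_+\leftarrow m$.
2. For each chart $X$, build the tree for $(x,t)\mapsto\|Ax\|_1$ on $X\times[-1,1]$. Each leaf $R$ gives a *patch* $\{x\in X:(x,0)\in R\}$ with the function $\tilde f(x)=\lambda_R(x,0)$.
3. While $k_+-k_->\Delta$:
   - Set $k\leftarrow(k_-+k_+)/2$.
   - For each chart $X$ and each $\tau\in\mathcal T$, build the tree for $H_k(Ax,t)$ on $X\times[\tau,2\tau]$.
   - For each vertex $x$ of each patch, search the trees of its chart along the vertical line through $x$. The vertex *passes* if, for some $\tau$, some listed leaf $R'$ and some $(x,t)\in R'$,
   $$\lambda_{R'}(x,t)\le\tilde f(x)+\Delta\tau/8. \tag{10}$$
   - If all vertices pass, set $k_-\leftarrow k$. Otherwise set $k_+\leftarrow k$.

**Output:** the interval $(k_--\Delta,\ k_+]$.

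---

*Theorem 5:* Algorithm 1 uses $\tilde O\big(m+(m/\Delta)^{(n-1)/2+\xi}\big)$ operations. Its output has length at most $2\Delta$, and contains $\kappa(A)$ with probability at least $1-\Delta/m^2$. In particular, $T^*(A)$ can be computed to within one in $O(m^{(n-1)/2+\xi})$ operations.

*Proof:* The algorithm builds polylogarithmically many trees, and each patch has $O(1)$ vertices. Proposition 4 gives the cost, and lets us make all trees succeed with the stated probability. Assume that they do.

By (4), the model in step 2 has weight at most $4n$. Every point of its cell is a valley point, so the patches cover the charts. The models in step 3 have weight at most $8n+5m\tau\le21nm\tau$. On the patches and leaves, respectively, we therefore have
$$\big|\tilde f(x)-\|Ax\|_1\big|\le\frac\Delta{32m}\le\frac{\Delta\tau}{16},\qquad|\lambda_{R'}(x,t)-H_k(Ax,t)|\le\frac{\Delta\tau}{16}. \tag{11}$$

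Suppose that $k<\kappa(A)$, and let $x$ be a vertex. By (3) and (4), the minimizer $t^*$ for $y=Ax$ lies in some $[\tau,2\tau]$. Then $(x,t^*)$ is a valley point, so it lies in a listed leaf. Since $H_k(Ax,t^*)<\|Ax\|_1$, the bounds (11) imply (10). A vertex can thus fail only if $\kappa(A)\le k$.

Conversely, suppose that all vertices pass. We show that $\kappa(A)>k-\Delta$, and may assume $k>\Delta$. The point $(x,t)$ in (10) lies in the doubled root cell, so $t\ge\tau/2$. By (2), (10) and (11),
$$2\|Ax\|_{(k-\Delta)}\le H_k(Ax,t)-2\Delta t\le\tilde f(x)-\frac{13}{16}\Delta\tau\le\tilde f(x)-\frac{13\Delta}{32m}.$$
The left side is convex in $x$ and the right side is affine. The inequality therefore extends from the vertices to the whole patch. With (11), it gives $F_{k-\Delta}(Ax)>0$ on every chart, as required.

The loop thus maintains $k_--\Delta<\kappa(A)\le k_+$. For the last assertion take $\Delta=1/2$, use (1), and absorb the logarithms by decreasing $\xi$. ■

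For integer inputs with $O(\log m)$-bit entries and $\Delta=1/2$, all numbers in the algorithm have $O(\log m)$ bits. Indeed, the trees have constant depth, and rounding the $w_j$ to powers of two gives the terms of each model a short common denominator. For such inputs the bound holds for bit operations too.

## IV. Computing the exact threshold

By (1), the remaining ambiguity arises only when $\kappa(A)$ is close to an integer. Put $\mu(A)=\operatorname{dist}(\kappa(A),\mathbb Z)$.

*Corollary 6:* If $\mu=\mu(A)>0$, then with probability at least $1-2/m^2$ one can find $T^*(A)$ exactly in $O((m/\mu)^{(n-1)/2+\xi})$ operations, without knowing $\mu$.

*Proof:* Run Algorithm 1 with $\Delta=1,\frac12,\frac14,\dots$ until its output contains no integer. If no run fails, this happens at the latest when $2\Delta<\mu$. ■

Sharon, Wright and Ma rescale the rows of $A$ to increase $T^*$, and observe that the admissible scalings form a convex set [1, §IV]. That convexity also shows that a small *random* rescaling keeps $\kappa$ away from the integers. This is a smoothed analysis in the sense of [20].

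*Proposition 7:* Let $D=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_m})$, where the $\theta_i$ are independent with densities at most $\phi$. For every $A$, every $k_0>1$ and every $\mu_0>0$,
$$\Pr\big[\kappa(DA)\ge k_0\ \text{ and }\ \mu(DA)\le\mu_0\big]\le\frac{4\phi\,m\mu_0}{k_0-1}.$$

*Proof:* Regard $\kappa=\kappa(DA)$ as a function of $\theta$. For fixed $k$ and $y$, the function $F_k(Dy)$ is concave in the positive diagonal matrix $D$. So in each coordinate $\theta_i$, the sets $\{\kappa>k\}$ are intervals. Hence $\kappa$ is first nondecreasing and then nonincreasing in $\theta_i$, and its partial derivatives exist almost everywhere.

Fix $\theta$, and let $y\in\operatorname{span}(DA)$ attain $\kappa$. Let $I$ index its $\lceil\kappa\rceil$ largest absolute entries, and let $t>0$ be the smallest of these. Give that entry weight $\kappa-\lceil\kappa\rceil+1>0$, the rest of $I$ weight 1, and all other entries weight 0. These weights $u_j$ satisfy
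$$\sum_ju_j=\kappa,\qquad\sum_j(2u_j-1)|y_j|=0. \tag{12}$$

If we increase $\theta_i$ by any amount and reset $u_i$ to 1, the second sum stays nonnegative. So increasing $\theta_i$ raises $\kappa$ by at most 1. An interval of length 1 meets $\mathbb Z+[-\mu_0,\mu_0]$ in measure at most $2\mu_0$. Therefore, with the other coordinates fixed,
$$\int\mathbf 1[\mu(DA)\le\mu_0]\,(\partial_i\kappa)_+\,d\theta_i\le2\mu_0. \tag{13}$$

Now take $i\notin I$ and decrease $\theta_i$ by a small $h>0$. The second equality in (12) is restored by lowering the weight of the entry $t$ by $(1-e^{-h})|y_i|/(2t)$. Hence $\partial_i\kappa\ge|y_i|/(2t)$. Also, (12) gives
$$\sum_{i\notin I}|y_i|\ge\sum_ju_j|y_j|-t\ge(\kappa-1)t.$$
So $\sum_i(\partial_i\kappa)_+\ge(\kappa-1)/2$ almost everywhere. Multiply by the indicator of the event in the statement and take expectations. By (13), its probability times $(k_0-1)/2$ is at most $2\phi m\mu_0$. ■

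The next two bounds do not depend on $\mu(A)$. They combine the null space property with classical geometric algorithms.

*Proposition 8:* (a) If $A$ has integer entries of $O(\log m)$ bits, $T^*(A)$ can be computed deterministically in $O(m^{n-1+1/(n+1)+\xi})$ operations.

(b) For every $A$, it can be computed in an expected $\tilde O\big(m^{\lfloor n/2\rfloor+1}(T^*(A)+1)^{\lceil n/2\rceil}\big)$ operations.

*Proof:* (a) The convex function $\|Ax\|_{(k)}$ attains its maximum over $\{x:\|Ax\|_1\le1\}$ at a vertex, and each vertex is annihilated by $n-1$ independent rows. As in [1], it therefore suffices to compute $\kappa(Ax)$ for $O(m^{n-1})$ vectors $x$. We take these to be integer vectors of cofactors.

For $m\le s\le m^n$, a set of $O(m)$ weighted points in $\mathbb R^n$ can be preprocessed deterministically in $O(s^{1+\xi})$ operations so that the weight in any halfspace is found in $\tilde O(m/s^{1/n})$ operations [21]. Apply this to the points $\pm a_i$ with weights $(1,\pm a_i)$. For $y=Ax$ and an integer $t\ge1$, one query gives the number $c(t)$ and the sum $\sigma(t)$ of the $|y_i|$ that are at least $t$.

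Bisection finds the largest $t$ with $\sigma(t)\ge\sigma(1)/2$ in $O(\log m)$ queries, and then
$$\kappa(y)=c(t)-\frac{\sigma(t)-\sigma(1)/2}{t}.$$
Take $s=m^{n^2/(n+1)}$, so that a query costs $\tilde O(m^{1/(n+1)})$, and decrease $\xi$.

(b) Fix an integer $k\ge1$. On a chart, $\|Ax\|_{(k)}$ is the sum of the $k$ largest of the $2m$ affine functions $\pm a_i\cdot x$. Perturb their graphs symbolically into general position. For $n\geq4$, the top $k+1$ levels of this arrangement can be constructed in an expected $O(m^{\lfloor n/2\rfloor}k^{\lceil n/2\rceil})$ operations [22].

For each cell lying below exactly $k$ graphs, let $v$ be the sum of the corresponding unperturbed signed rows. Letting the perturbation tend to zero shows that $\|Ax\|_{(k)}=\max_v|v\cdot x|$, where $v$ runs over the cells of all charts. So $T^*\ge k$ exactly when
$$\min\{\|Ax\|_1:v\cdot x=1\}>2\quad\text{for every such }v\ne0.$$
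Each minimum is an ℓ¹ regression in fixed dimension and costs $O(m)$ [23]. Doubling and then bisecting $k$ finds $T^*$. ■

*Theorem 9:* Fix $c,\phi>0$. Let $A$ be any full-rank matrix, and let $D$ be as in Proposition 7. There is an algorithm that, outside an event of probability $o(1)$ uniformly in $A$, returns $T^*(DA)$ exactly in $O(m^{3n/4+1+\xi})$ operations. Outside the same event, it uses $O(m^{(n-1)/2+\xi})$ operations whenever $T^*(DA)\ge cm$.

*Proof:* Run the algorithms of Corollary 6 and Proposition 8(b) in parallel. Let $\xi'>0$ be sufficiently small. By Proposition 7, with probability $1-o(1)$ both of the following hold:
$$\kappa\ge cm\ \Rightarrow\ \mu>m^{-\xi'},\qquad\kappa\ge\sqrt m\ \Rightarrow\ \mu>m^{-1/2-\xi'}.$$
Corollary 6 then costs $O(m^{(n-1)/2+\xi})$ in the first case and $O(m^{3(n-1)/4+\xi})$ in the second. If $\kappa<\sqrt m$, Proposition 8(b) has expected cost $\tilde O(m^{3n/4+1})$, and Markov's inequality applies. ■

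*Example 10 (Gaussian codebooks):* Let $A$ have independent standard normal entries. Its row lengths are independent of each other and of the row directions, and their logarithms have bounded density. Moreover, $T^*(A)\ge cm$ with probability $1-o(1)$ for some $c>0$ [2]. Conditioning on the directions, Theorem 9 computes $T^*(A)$ exactly in $O(m^{(n-1)/2+\xi})$ operations with probability $1-o(1)$. For $n=9$ this is $m^{4+\xi}$, against $m^9\log m$ in [1].

## V. Optimality of the exponents

Lower bounds of this kind are often based on satisfiability for bounded clause width. A recent preprint [24] announces subexponential algorithms for that case. We therefore reduce from formulas of *unbounded* width, for which we know of no exponential improvement over exhaustive search. The reduction itself is unconditional.

Encoding assignments by residues goes back at least to [26]. Piecewise linear penalties along linear forms are used for hardness in [10].

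*Theorem 11:* Consider integer matrices with $n$ columns, rows in general position and $O(\log m)$-bit entries. Suppose that for these, $T^*$ can be computed to within one in time $O(m^{(n-1)/2-\xi})$, or exactly in time $O(m^{n-1-\xi})$. Then there is $\xi'>0$ such that satisfiability of CNF formulas with $v$ variables and polynomially many clauses of arbitrary width can be decided in time $O(2^{(1-\xi')v})$. The same implication holds for bounded-error randomized algorithms.

*Proof:* We first apply Schuler's width reduction [25] with $w=\lfloor v^{1/3}\rfloor$. Given a longer clause, branch by either keeping only its first $w$ literals or setting them all to false. With $c$ clauses, a branch has at most $c$ steps of the first kind and $v/w$ of the second. This produces $2^{o(v)}$ formulas, so it suffices to treat width at most $w$. For a randomized algorithm, polynomially many repetitions make the total error small.

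*Encoding the formula.* Let $d=n-1$, $b=\lceil\sqrt v\,\rceil$ and $R=\lceil v/(db)\rceil$. Put $N=2^{(b+1)R}=2^{v/d+o(v)}$. Split the variables into $dR$ blocks of size at most $b$. Give block $j$ its own prime $p_j\in[2^b,2^{b+1}]$ and a coordinate $i(j)\in\{1,\dots,d\}$, with $R$ blocks per coordinate.

A point $z\in\{0,\dots,N\}^d$ assigns to block $j$ the low-order bits of $z_{i(j)}\bmod p_j$. By the Chinese remainder theorem, every assignment arises.

For a clause $C$, let $P_C$ be the product of the primes of the blocks that it involves. Put $L_C(z)=\sum_j(P_C/p_j)z_{i(j)}$, summed over those blocks. Its coefficients sum to at most an integer $K=2^{O(v^{5/6})}=N^{o(1)}$.

The residue of $L_C(z)$ modulo $p_j$ determines that of $z_{i(j)}$. So there is a function $\chi_C:\mathbb Z\to\{0,1\}$, zero outside $[0,KN]$, such that $\chi_C(L_C(z))=1$ exactly when $z$ violates $C$. Interpolate $\chi_C$ linearly, and define on $\mathbb R^d$
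$$\Phi(z)=\sum_C\chi_C(L_C(z))+cK\sum_{i=1}^d\operatorname{dist}(z_i,\{0,\dots,N\}).$$
If the formula is satisfiable, $\Phi$ vanishes somewhere in $[0,N]^d$. Otherwise $\Phi\ge1$ everywhere, because the first sum is at least 1 on the grid and is $cK$-Lipschitz for $\|\cdot\|_1$.

A piecewise linear function of one variable whose extreme slopes sum to zero is a constant plus a signed sum of absolute values, one per breakpoint. After padding with zero terms, we can thus write
$$\Phi=c_0+\sum_{j=1}^{k-1}|g_j|-\sum_{j=1}^{k-1}|h_j|,\qquad k=N^{1+o(1)}.$$
Here $c_0$ and the coefficients of the affine functions $g_j,h_j$ lie in $\frac12\mathbb Z$.

Regard $g_j,h_j$ as linear forms in $x=(x_0,z)$, and put
$$\rho(x)=\sum_i\big(|z_i|+|z_i-Nx_0|\big)\ \ge\ \max\{\|z\|_\infty,\ dN|x_0|\}.$$
There is an integer $\beta=N^{o(1)}$, with $\beta\ge c$, such that $|g_j|,|h_j|\le\beta\rho$ for all $j$. Let $U=\beta dN$. Evaluating $\Phi$ at $z=0$ gives $|c_0|\le(2k-1)U$, so
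$$Y=20kU+1-2c_0\in[16kU,\,24kU].$$

*The matrix.* The rows of $A$ are the following linear forms:

- $Yx_0$;
- $4Ux_0+h_j$, $\;4Ux_0-h_j$ and $2g_j$, for each $j<k$;
- $20k$ copies each of $\beta z_i$ and $\beta(z_i-Nx_0)$, for each $i\le d$.

Thus $m=N^{1+o(1)}$. Put $\eta=1/(24U)$. Let $x\neq0$, and assume by symmetry that $x_0\ge0$.

If $\rho\le2dNx_0$, normalize to $x_0=1$, so that $\beta\rho\le2U$. The $k$ largest absolute entries of $Ax$ are then $Y$ and the numbers $4U+|h_j|$. Hence
$$F_k(Ax)=2\Phi(z)-1+20k\beta(\rho-dN). \tag{14}$$
The last term is nonnegative and vanishes on $[0,N]^d$. All entries other than $Y$ have absolute value at most $6U$, so $|F_{k\pm\eta}(Ax)-F_k(Ax)|\le1/2$.

If $\rho>2dNx_0$, the first entry is at most $12k\beta\rho$, and all others have absolute value at most $3\beta\rho$. The last group of rows contributes $20k\beta\rho$ to $\|Ax\|_1$. Hence
$$F_{k+\eta}(Ax)\ge\big(20k-12k-6(k+\eta)\big)\beta\rho\ge\rho. \tag{15}$$

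By (14) and (15),
$$\text{satisfiable}\ \Rightarrow\ \kappa(A)<k-\eta,\qquad\text{unsatisfiable}\ \Rightarrow\ \kappa(A)>k+\eta. \tag{16}$$
The exact value of $T^*$ therefore decides the formula. Repeating each row $48U$ times multiplies $\kappa$ by $48U=2/\eta$. This gives a matrix with $N^{2+o(1)}$ rows for which a value within one decides the formula.

It remains to obtain general position. Replace either matrix $A$ by $2\Lambda A+V$, where $V$ has rows $(1,i,\dots,i^{n-1})$ and $\Lambda>m^{n^2}$ is an integer. Every maximal minor is congruent modulo $\Lambda$ to a Vandermonde determinant, and so is nonzero.

The inequalities behind (16) have margin at least $\|x\|_\infty/(4dN)$. Also, $F_k$ is 1-Lipschitz for $\|\cdot\|_1$, and $\|Vx\|_1\le nm^n\|x\|_\infty$. A suitable $\Lambda=m^{O(1)}$ therefore preserves these inequalities.

Either assumed algorithm now decides the formula in time $N^{d-\xi+o(1)}+N^{2+o(1)}$. Since $N^d=2^{v+o(v)}$ and $d\ge4$, the theorem follows. ■

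## VI. Discussions

For fixed $n\ge5$, the threshold can be located to within one with exponent $(n-1)/2$, and Theorem 11 shows that this is conditionally optimal. Under the same condition, deciding between the last two candidates at least doubles the exponent in the worst case. For Gaussian codebooks, that last decision typically leaves the exponent unchanged.

The results have several limits. The constants grow quickly with $n$, and no practical speedup is claimed. We do not improve the bound $2^{mH(n/m)}$ of [1] when $n$ is proportional to $m$. Algorithm 1 has a small probability of error, and we do not know a deterministic algorithm with the same exponent. Finally, a gap of $1/(n+1)$ remains between the exponents in Proposition 8(a) and Theorem 11.
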